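# A Two-Thirds Law for the Variance of Parallelized SGD with Linear Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallelized stochastic gradient descent trains $k$ models independently and averages them once. Its excess cost consists of a bias, which does not depend on $k$, and a variance term, which additional machines can remove. We determine the worst case of the variance term for $\ell_2$-regularized convex, Lipschitz, smooth losses, with a constant learning rate and after a burn-in. Let $\kappa$ be the ratio of per-example smoothness to regularization. For linear predictors the variance term, measured relative to the single-machine guarantee, has worst-case order

$$\min\{1,\ \kappa^{1/3}k^{-2/3},\ \kappa/k\}$$

up to a polylogarithmic factor. The upper bound improves polynomially on the one obtained from smoothness. The lower bound holds on data sets with no bias at all, so that $\sqrt\kappa$ machines can be almost useless even when infinitely many would return the exact minimizer. For general convex losses the order is $\min\{1,\kappa/k\}$, up to constants.

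## 1 Introduction

Averaging independently trained models is a cheap way to use a cluster, since each machine communicates only once. Anyone who uses it must decide how many machines are worth running. The usual answer is that averaging $k$ models divides the variance by $k$. This is true of the parameter vector, and of the cost if the cost is quadratic. We ask what is true of other costs.

Zinkevich, Weimer, Smola and Li [1] analyzed this algorithm with a constant learning rate $\eta$. They showed that each machine converges to a stationary distribution, and then used smoothness to convert parameter variance into cost. For gradients bounded by $G$ and condition number $\kappa$, their Theorem 72 bounds the excess cost by a constant times

$$\eta G^2\left(\sqrt{\kappa/k}+\kappa/k+1\right).$$

The last term accounts for the bias and the first two for the variance. Later work has mainly followed three directions.

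- **Lower bounds through bias.** Shamir, Srebro and Zhang [2], Woodworth et al. [3], and Glasgow, Yuan and Ma [4] construct problems on which the mean of the local model is far from the optimum. The stationary bias and its reduction by extrapolation are studied in [5, 6].
- **Linear speedup.** Zhang, Duchi and Wainwright [7] work with squared distance, where the variance term is exactly proportional to $1/k$. Jain et al. [8] treat least squares. Spiridonoff, Olshevsky and Paschalidis [9] obtain linear speedup asymptotically, for a fixed objective that is twice continuously differentiable near its minimizer.
- **Ensembles.** Mattei and Garreau [10] show that a convex loss improves monotonically with the size of an exchangeable ensemble. Lopes [11] gives the asymptotic $1/k$ rate for majority votes.

To our knowledge, the worst case of the variance term has not been determined. The best general bound we know is $\eta G^2\min\{1,\kappa/k\}$, which follows from Jensen's inequality and smoothness. We show that it is tight for general convex losses. For linear predictors, the main setting of [1], it is not tight, and a new exponent appears. The table gives the variance term in units of $\eta G^2$.

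| | $k\le\sqrt\kappa$ | $\sqrt\kappa\le k\le\kappa$ | $\kappa\le k\le\kappa^2$ | $k\ge\kappa^2$ |
|---|---|---|---|---|
| Bound of [1] | $\kappa/k$ | $\kappa/k$ | $\sqrt{\kappa/k}$ | $\sqrt{\kappa/k}$ |
| Convex losses (tight) | $1$ | $1$ | $\kappa/k$ | $\kappa/k$ |
| Linear predictors (tight up to logarithms) | $1$ | $\kappa^{1/3}k^{-2/3}$ | $\kappa^{1/3}k^{-2/3}$ | $\kappa/k$ |

In the examples behind the last two rows, the expected output equals the minimizer at every step. They therefore exhibit an obstacle to one-shot averaging that remains when there is no bias to correct.

## 2 Formalism

Fix $G,\lambda>0$ and $H\ge\lambda$, and put $\kappa=H/\lambda$. A *data set* is a finite list of convex functions $f^1,\dots,f^m$ on $\mathbb R^n$ with $\|\nabla f^i\|\le G$ and $\|\nabla f^i\|_{\rm Lip}\le H$. Its cost is

$$c(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{i=1}^m f^i(w),$$

with minimizer $w^*$.

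The data set is *linear* if $f^i(w)=L(y^i,w\cdot x^i)$, where $\|x^i\|\le1$ and each $L(y,\cdot)$ is convex with a derivative that is bounded by $G$ and $H$-Lipschitz. It is *symmetric* if replacing $w$ by $-w$ permutes the list.

Throughout, $0<\eta\le\eta^*=(H+\lambda)^{-1}$. Each machine starts at $w_0=0$ and takes $T$ steps

$$w_{t+1}=(1-\eta\lambda)w_t-\eta\nabla f^{i_t}(w_t), \tag{1}$$

with all indices independent and uniform. Let $\bar w$ be the average of the $k$ final iterates, and let $\mu=\mathbf E w_T$. Then

$$\mathbf E c(\bar w)-c(w^*)=\big[c(\mu)-c(w^*)\big]+V_k,\qquad V_k:=\mathbf E c(\bar w)-c(\mu). \tag{2}$$

The *variance term* $V_k$ is what we lose by having $k$ machines instead of infinitely many. On a symmetric data set $\mu=w^*=0$, so $V_k$ is the entire error.

Let $\delta=10^{-5}$. Our burn-in condition is

$$(1-\eta\lambda)^T\le\delta\eta\lambda. \tag{3}$$

It holds once $T\ge\frac1{\eta\lambda}\ln\frac1{\delta\eta\lambda}$, whatever $k$ is. The lower bounds need only the weaker condition

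$$(1-\eta\lambda)^{2T}\le\delta\eta\lambda. \tag{4}$$

The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants. Define

$$\rho(\kappa,k)=\min\{1,\ \kappa^{1/3}k^{-2/3},\ \kappa/k\}.$$

### 2.1 Guarantees for the Average

**Theorem 1** *For every linear data set and all $T$ and $k$,*

$$V_k\le\frac{\eta G^2}{k}+9\left(\frac{4\kappa\,\eta G^2\,V_1^2}{k^2}\right)^{1/3}. \tag{5}$$

*If (3) holds, then $V_k\le31\,\eta G^2\rho(\kappa,k)$.*

The exponent comes from a tradeoff within a single prediction. Suppose the prediction deviates from its mean with probability $q$. If $kq$ is large, many deviations cancel, and its contribution to the cost shrinks by a factor $(kq)^{-1/2}$ regardless of smoothness. If $q$ is small, the prediction has little variance, and smoothness gives a contribution of $\kappa q/k$. The worst $q$ balances these two quantities.

For symmetric data there is also a bound that depends on the dimension in place of $\kappa$.

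**Theorem 2** *If (3) holds, every symmetric data set in $\mathbb R^n$, linear or not, satisfies $V_k\le11\,\eta G^2\sqrt{n/k}$.*

### 2.2 Lower Bounds without Bias

Our main result shows that Theorems 1 and 2 together are tight up to logarithms, at every admissible learning rate and in every dimension.

**Theorem 3** *For all $G,\lambda,H,\eta,k,n$ as above, there is a symmetric linear data set in $\mathbb R^n$ such that, for every $T$ satisfying (4),*

$$\mathbf E c(\bar w)-c(w^*)=V_k\ \gtrsim\ \frac{\eta G^2}{\ln^9(2+d_*)}\,\min\left\{\rho(\kappa,k),\ \sqrt{n/k}\right\},$$

*where $d_*=\min\{k,(\kappa^2/k)^{1/3},n\}$.*

The difficulty is that the tradeoff above calls for predictions that are rarely large, whereas SGD moves in small steps whose sums look Gaussian. We make SGD produce such predictions itself. A small block of coordinates performs a nearly Gaussian random walk. Each of $d$ further coordinates is pushed away from zero, by a convex loss, when the walk goes unusually far in a direction assigned to that coordinate. Different machines tend to activate different coordinates. Averaging fewer than $d$ of them therefore does little to reduce a smoothed $\ell_1$ cost.

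Without linearity the plateau extends from $\sqrt\kappa$ to $\kappa$ machines.

**Theorem 4** *If (3) holds, every data set satisfies $V_k\le3\eta G^2\min\{1,\kappa/k\}$. Conversely, for all $G,\lambda,H,\eta$ as above there is a symmetric data set in dimension $\lceil\kappa/(\eta\lambda)\rceil$ with $V_k\gtrsim\eta G^2\min\{1,\kappa/k\}$ for all $k$ and all $T$ satisfying (4).*

### 2.3 Discussion of the Bounds

To guarantee $V_k\le\gamma\eta G^2$ with $\gamma\le1$, a linear problem needs on the order of $\min\{\sqrt\kappa/\gamma^{3/2},\ \kappa/\gamma\}$ machines, and this is optimal up to logarithms. A general convex problem can need $\kappa/\gamma$.

The same law governs the running time when the learning rate is tuned. Call a data set *unbiased* if, for every $\eta\le\eta^*$, the stationary distribution of (1) has mean $w^*$.

**Corollary 5** *Let $\mathcal E(k,T)=\inf_{\eta\le\eta^*}\sup\,[\mathbf E c(\bar w)-c(w^*)]$, where the supremum is over unbiased linear data sets of any dimension. If $T\ge(\kappa+1)\ln(kT/\delta)$, then*

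$$\frac{1}{\ln^9(2+k)}\cdot\frac{G^2\rho(\kappa,k)}{\lambda T}\ \lesssim\ \mathcal E(k,T)\ \lesssim\ \ln(2kT)\cdot\frac{G^2\rho(\kappa,k)}{\lambda T}.$$

Up to logarithms, the worst-case speedup on unbiased linear problems is thus $\max\{1,\ k^{2/3}/\kappa^{1/3},\ k/\kappa\}$.

Three restrictions should be kept in mind.

1. The upper bounds do not reduce the bias in (2), which can dominate on asymmetric data.
2. We define $\kappa$ through the per-example constant $H$, which also determines $\eta^*$. The bound of [1] is stated through $\|\nabla c\|_{\rm Lip}\le H+\lambda$, and it can be the better one on a data set where that quantity is much smaller than $H$.
3. The hard losses are linear functions and variants of the Huber loss, chosen with knowledge of the parameters, including $\eta$. We make no lower-bound claim for a prescribed loss such as the logistic loss.

## 3 Conclusion

For linear predictors, the variance term of parallelized SGD has three worst-case regimes, up to logarithms. It is flat until $\sqrt\kappa$ machines, decays as $k^{-2/3}$ until $\kappa^2$ machines, and decays as $1/k$ afterwards. The inequality behind the upper bound, Lemma 9, also applies to any ensemble of independent, identically distributed, bounded scalar predictions. The exact logarithmic factors remain open, as do lower bounds for decreasing learning rates.

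## A Basic Properties of the Iterates

We use three classical inequalities.

- **Efron–Stein** [12, Theorem 3.1]. Let $Y$ be a square-integrable function of independent variables, and obtain $Y^{(t)}$ by resampling the $t$-th. Then $\operatorname{Var}Y\le\frac12\sum_t\mathbf E(Y-Y^{(t)})^2=\sum_t\mathbf E(Y-Y^{(t)})_+^2$.
- **Paley–Zygmund.** If $Z\ge0$, then $\Pr[Z\ge\frac14\mathbf EZ]\ge\frac9{16}(\mathbf EZ)^2/\mathbf EZ^2$.
- **Berry–Esseen.** If independent centered variables $X_t$ have total variance one, the distribution function of their sum differs from the standard normal one by at most an absolute constant times $\sum_t\mathbf E|X_t|^3$.

Let $F$ be the ball of radius $G/\lambda$ about the origin. The following is essentially contained in [1, Theorems 8, 17, 40, 44 and 49].

**Fact 6**

1. *Each update (1) is $(1-\eta\lambda)$-Lipschitz and maps $F$ into $F$. Also $w^*\in F$, and $\|\lambda w+\nabla f^i(w)\|\le2G$ on $F$.*
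2. *Given independent uniform indices $(i_t)_{t\in\mathbb Z}$, there is a stationary solution $w_t^\circ\in F$ of (1), which is a fixed function of $(i_{t-1},i_{t-2},\dots)$. The run from zero with the same indices satisfies $\|w_T-w_T^\circ\|\le(1-\eta\lambda)^T\|w_0^\circ\|$.*
3. *$\mathbf Ec(w_t^\circ)-c(w^*)\le2\eta G^2$.*

**Proof** For two points with difference $z$ and gradient difference $g$, convexity and smoothness give $\|g\|^2\le H\,g\cdot z$. Since $\eta H\le1-\eta\lambda$, expanding the square gives $\|(1-\eta\lambda)z-\eta g\|\le(1-\eta\lambda)\|z\|$. The rest of the first part follows from $\|\nabla f^i\|\le G$.

For the second part, start from zero at time $-N$ and let $N\to\infty$. The contraction gives both the limit and the inequality.

For the third, stationarity of $\|w_t^\circ-w^*\|^2$ gives $2\eta\,\mathbf E[\nabla c(w_t^\circ)\cdot(w_t^\circ-w^*)]\le4\eta^2G^2$. Now use convexity. ∎

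Put $R^2=4\eta G^2/\lambda$.

**Lemma 7** *Changing $i_t$ moves $w_T$ by at most $b_t$, where $\sum_tb_t^2\le R^2$. The total variance of $w_T$, and that of $w_t^\circ$, is at most $R^2/2$. Moreover $V_k\le2\kappa\eta G^2/k$. Under (3), $V_k\le V_1\le3\eta G^2$.*

**Proof** As in stability analyses of SGD [13], the contraction allows $b_t=2\eta G(1-\eta\lambda)^{T-1-t}$. Efron–Stein, summed over coordinates, gives $\mathbf E\|w_T-\mu\|^2\le R^2/2$. This bound passes to the limit $T\to\infty$. Smoothness then gives

$$V_k\le\frac{H+\lambda}2\cdot\frac{R^2}{2k}\le\frac{2\kappa\eta G^2}k.$$

Jensen's inequality gives $V_k\le V_1$. Finally, $c$ is $2G$-Lipschitz on $F$, so Fact 6 and (3) give $V_1\le\mathbf Ec(w_T)-c(w^*)\le(2+2\delta)\eta G^2$. ∎

## B Proof of Theorem 1: Averaging One Prediction

We first show that a prediction which exceeds a threshold does so by about $R$ at most, however rare the event is. Applying Efron–Stein to a truncation is a standard device; see [12, Chapter 3].

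**Lemma 8** *Let $\|x\|\le1$ and $X=x\cdot(w_T-\mu)$. For every $\theta\ge0$,*

$$\mathbf E(X-\theta)_+^2\le4R\,\mathbf E(X-\theta)_+. \tag{6}$$

**Proof** Let $Y=(X-\theta-R)_+$ and $q=\Pr[Y>0]$. By Lemma 7 and Chebyshev's inequality, $q\le1/2$.

Since $(Y-Y^{(t)})_+\le b_t\mathbf 1\{Y>0\}$, Efron–Stein gives $\operatorname{Var}Y\le R^2q$. By Cauchy–Schwarz, $(\mathbf EY)^2\le q\,\mathbf EY^2\le\mathbf EY^2/2$. Hence, by Markov's inequality,

$$\mathbf EY^2\le2R^2q\le2R\,\mathbf E(X-\theta)_+.$$

To finish, apply $z^2\le2Rz+(z-R)_+^2$ to $z=(X-\theta)_+$. ∎

**Lemma 9** *Let $X$ be a centered random variable such that both $X$ and $-X$ satisfy (6) for all $\theta\ge0$. Let $\ell$ be convex with an $H$-Lipschitz derivative. Put $J_k=\mathbf E\ell(\bar X)-\ell(0)$, where $\bar X$ is the average of $k$ independent copies of $X$. Then*

$$J_k\le9\left(HR^2J_1^2/k^2\right)^{1/3}.$$

**Proof** Let $\alpha=\mathbf EX_+=\mathbf E(-X)_+$. We may assume $\alpha>0$, and we put $\tau=R/(\alpha k)$. Using (6) at $\theta=0$,

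$$4\alpha^2\le\mathbf EX^2\le8R\alpha.$$

In particular $1/k\le2\tau$. Smoothness gives

$$J_k\le\frac{H\,\mathbf EX^2}{2k}\le\frac{4HR^2}{\tau k^2}. \tag{7}$$

We claim that also

$$J_k\le13\sqrt\tau\,J_1. \tag{8}$$

Multiplying (7) by the square of (8) proves the lemma, because $4\cdot13^2\le9^3$.

If $\tau\ge1$, then (8) follows from Jensen's inequality, so suppose $\tau<1$. We have

$$\ell(x)=\ell(0)+\ell'(0)x+\int_0^\infty\big[(x-\theta)_+\ell''(\theta)+(-x-\theta)_+\ell''(-\theta)\big]\,d\theta,$$

with $\ell''\ge0$. The hypotheses are unchanged under $X\mapsto-X$. It therefore suffices to prove that $\mathbf E(\bar X-\theta)_+\le13\sqrt\tau\,\mathbf E(X-\theta)_+$ for every $\theta\ge0$.

Write $\bar X=X_1/k+S$, with $S$ independent of $X_1$. Both $\bar X$ and $S$ are centered with variance at most $8R\alpha/k=8\tau\alpha^2$. So $\mathbf E\bar X_+$ and $\mathbf ES_+$ are at most $\sqrt{2\tau}\,\alpha$.

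If $\theta\le\alpha/2$, then $\mathbf E(X-\theta)_+\ge\alpha/2$, and the required inequality follows.

If $\theta>\alpha/2$, exchangeability gives

$$\mathbf E(\bar X-\theta)_+=\mathbf E\big[(X_1-\theta)\mathbf 1\{\bar X>\theta\}\big]\le\frac1\theta\,\mathbf E\big[(X_1-\theta)_+(X_1/k+S_+)\big].$$

By (6), $\mathbf E[(X-\theta)_+X]\le(4R+\theta)\,\mathbf E(X-\theta)_+$. The right side above is therefore at most $\mathbf E(X-\theta)_+$ times

$$\frac{4R}{k\theta}+\frac1k+\frac{\sqrt{2\tau}\,\alpha}\theta\le8\tau+2\tau+3\sqrt\tau\le13\sqrt\tau.\qquad∎$$

**Proof of Theorem 1** For example $i$, apply Lemmas 8 and 9 to $X=x^i\cdot(w_T-\mu)$ and $\ell(x)=L(y^i,\mu\cdot x^i+x)$. Call the resulting gaps $J_k^i$. Then

$$V_k=\frac\lambda{2k}\mathbf E\|w_T-\mu\|^2+\frac1m\sum_iJ_k^i.$$

The first term is at most $\eta G^2/k$. Also $\frac1m\sum_iJ_1^i\le V_1$ and $HR^2=4\kappa\eta G^2$. Concavity of $z^{2/3}$ now gives (5).

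Under (3), substituting $V_1\le3\eta G^2$ gives $V_k\le31\eta G^2\kappa^{1/3}k^{-2/3}$. Lemma 7 supplies the other two terms of $\rho$. ∎

## C Proof of Theorem 2: The Role of the Dimension

Let $w$ be stationary, let $w'$ be the next iterate, and put $\Delta=c-c(w^*)$.

**Lemma 10** $\mathbf E\Delta(w)^2\le24\eta^2G^4$.

**Proof** We vary the comparison point, as is common in last-iterate analyses [14]. For $s\ge0$, let $K=\{v\in F:\Delta(v)\le s\}$.

If $\Delta(w)\le s-4\eta G^2$, then both $w$ and $w'$ lie in $K$, by Fact 6. Otherwise, compare $w'$ with the projection of $w$ onto $K$. Convexity gives

$$\mathbf E[\operatorname{dist}(w',K)^2\mid w]\le\operatorname{dist}(w,K)^2-2\eta(\Delta(w)-s)_+ +4\eta^2G^2.$$

By stationarity,

$$\mathbf E(\Delta(w)-s)_+\le2\eta G^2\Pr[\Delta(w)>s-4\eta G^2].$$

Integrating over $s\ge0$ gives $\frac12\mathbf E\Delta(w)^2\le2\eta G^2(\mathbf E\Delta(w)+4\eta G^2)\le12\eta^2G^4$. ∎

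**Proof of Theorem 2** By symmetry, $\Delta$ is even, $\Delta(0)=0$ and $\mathbf Ew=0$. Let $\Sigma=\mathbf Eww^\top$, with pseudoinverse $\Sigma^+$. For $z$ in the range of $\Sigma$, put

$$N(z)=(z^\top\Sigma^+z)^{1/2},\qquad g(w)=w^\top\Sigma^+z.$$

Then $z=\mathbf E[g(w)w]$ and $\mathbf Eg(w)^2=N(z)^2$. If $N(z)\le1$, this expresses $z$ as a convex combination of zero and the points $\pm w$. Hence

$$\Delta(z)\le\mathbf E\big[|g(w)|\Delta(w)\big]\le5\eta G^2N(z).$$

Let $\bar w^\circ$ be the average of $k$ independent stationary iterates. It lies in the range of $\Sigma$ almost surely, and $\mathbf EN(\bar w^\circ)^2\le n/k$. Since $\Delta^2$ is convex, Lemma 10 also holds for $\bar w^\circ$. Splitting according to whether $N(\bar w^\circ)\le1$ gives

$$\mathbf E\Delta(\bar w^\circ)\le5\eta G^2\left(\mathbf EN(\bar w^\circ)+\Pr[N(\bar w^\circ)>1]^{1/2}\right)\le10\eta G^2\sqrt{n/k}.$$

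Finally, couple each machine to a stationary run as in Fact 6. The $k$ differences are independent, centered, and of norm at most $\delta\eta G$. So $\mathbf E\|\bar w-\bar w^\circ\|\le\delta\eta G/\sqrt k$. Since $c$ is $2G$-Lipschitz on $F$, the theorem follows. ∎

## D Tools for the Lower Bounds

Measure $w$ in units of $G\sqrt{\eta/\lambda}$ and cost in units of $\eta G^2$. This preserves linearity, symmetry, $\kappa$ and $\eta\lambda$. In Appendices D, E and F we may therefore assume

$$\lambda=1,\qquad H=\kappa,\qquad G=\eta^{-1/2},\qquad\eta\le(\kappa+1)^{-1}\le\tfrac12.$$

We also assume (4). An unadorned $w$ denotes a stationary iterate, and $w(j)$ is its $j$-th coordinate.

For $a>0$, let $h_a$ be the Huber function with slope $a$ and curvature $\kappa/4$. It equals $\kappa z^2/8$ for $|z|\le4a/\kappa$, and $a|z|-2a^2/\kappa$ otherwise. It satisfies

$$\min\{\kappa z^2/8,\ a|z|/2\}\le h_a(z)\le a|z|. \tag{9}$$

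The first lemma lets us guess a process and then verify that SGD stays close to it.

**Lemma 11** *Suppose $f^i(w)=g^i\cdot w+\psi^i(w)$, where each $\psi^i$ is nonnegative and convex with a $(\kappa/4)$-Lipschitz gradient. Let $\psi$ be the average of the $\psi^i$. Let $v_t$ be a fixed bounded function of $(i_{t-1},i_{t-2},\dots)$, and put*

$$\xi_t=v_{t+1}-(1-\eta)v_t+\eta g^{i_t},\qquad\bar\xi_t=\mathbf E[\xi_t\mid i_{t-1},i_{t-2},\dots].$$

*Then, with all processes evaluated at the same time,*

$$\mathbf E\|w-v\|^2+\tfrac12\mathbf E\psi(w)\le2\,\mathbf E\psi(v)+\eta^{-2}\mathbf E\|\bar\xi\|^2+2\eta^{-1}\mathbf E\|\xi\|^2.$$

**Proof** The difference $e=w-v$ evolves as $e'=(1-\eta)e-\eta\nabla\psi^i(w)-\xi$. We use three inequalities:

$$e\cdot\nabla\psi(w)\ge\psi(w)-\psi(v),\qquad2|e\cdot\bar\xi|\le\eta\|e\|^2+\eta^{-1}\|\bar\xi\|^2,$$

$$\|\eta\nabla\psi^i(w)+\xi\|^2\le\eta(1-\eta)\psi^i(w)+2\|\xi\|^2.$$

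The last holds because nonnegativity and smoothness give $\|\nabla\psi^i\|^2\le\kappa\psi^i/2$, and because $\eta\kappa\le1-\eta$. Expanding $\|e'\|^2$ now yields

$$\mathbf E\|e'\|^2\le(1-\eta)\mathbf E\|e\|^2-\eta(1-\eta)\mathbf E\psi(w)+2\eta\,\mathbf E\psi(v)+\eta^{-1}\mathbf E\|\bar\xi\|^2+2\,\mathbf E\|\xi\|^2.$$

The left side equals $\mathbf E\|e\|^2$ by stationarity. Rearrange and divide by $\eta$. ∎

The second lemma converts rare large coordinates into a lower bound on $V_k$.

**Lemma 12** *Consider a symmetric data set and a set $\mathcal S$ of coordinates such that*

$$c(x)-c(0)\ge\beta\sum_{j\in\mathcal S}h_a(x(j))\quad\text{for all }x.$$

*Suppose that $\Pr[|w(j)|\ge2b]\ge q$ for all $j\in\mathcal S$, and that $|\mathcal S|qb^2\ge8\delta\eta$. Then*

$$V_k\gtrsim\beta|\mathcal S|\min\left\{abq,\ ab\sqrt{q/k},\ \kappa b^2q/k\right\}.$$

**Proof** By symmetry and Lemma 7, $\mathbf E\|w\|^2\le2$. Fact 6 and (4) give a coupling with $\mathbf E\|w_T-w\|^2\le2\delta\eta$. Thus

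$$\sum_j\Pr[|w_T(j)-w(j)|>b]\le2\delta\eta/b^2\le|\mathcal S|q/4.$$

For at least half of the $j\in\mathcal S$, the symmetric variable $X=w_T(j)$ therefore satisfies $\Pr[|X|\ge b]\ge q'$, where $q'=q/2$. Fix such a $j$.

Write the $k$ copies of $X$ as $\epsilon_l|X_l|$, with independent uniform signs $\epsilon_l$. The function $\mathbf E_\epsilon h_a(\sum_l\epsilon_lz_l/k)$ is even and convex in each $z_l$, so it is nondecreasing in each $|z_l|$. Consequently

$$\mathbf Eh_a(\bar X)\ge\mathbf Eh_a(bS/k),$$

where $S$ is a sum of $k$ independent variables that equal $\pm1$ with probability $q'/2$ each and are zero otherwise.

If $kq'\le1$, then $\Pr[|S|=1]\ge kq'(1-q')^{k-1}\ge kq'/3$.

If $kq'>1$, then $\mathbf ES^2=kq'$ and $\mathbf ES^4\le4(kq')^2$. Paley–Zygmund gives $\Pr[|S|\ge\frac12\sqrt{kq'}]\ge1/8$.

In both cases (9) shows that $\mathbf Eh_a(bS/k)$ is at least a constant times the stated minimum. Sum over $j$. ∎

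## E Two Simple Examples

In both examples we apply Lemma 11 with $v=U$, the stationary solution of

$$U_{t+1}=(1-\eta)U_t-\eta g^{i_t}. \tag{10}$$

Then $\xi=0$, so $\mathbf E\|w-U\|^2\le2\,\mathbf E\psi(U)$.

**Lemma 13** *There is a symmetric linear data set on $\mathbb R$ with $V_k\gtrsim\min\{k^{-1/2},\kappa/k\}$.*

**Proof** Take the three losses $Gw$, $-Gw$ and $h_a(w)$, with $a=2^{-10}$. Then $\mathbf EU^2=\frac{2}{3(2-\eta)}\in[\frac13,\frac49]$. The independent symmetric summands of $U$ have kurtosis $3/2$, so $\mathbf EU^4\le3(\mathbf EU^2)^2$. Paley–Zygmund gives $\Pr[|U|\ge1/4]\ge3/16$.

Also $\mathbf E(w-U)^2\le a$, so $\Pr[|w-U|>1/8]\le1/16$. Hence $\Pr[|w|\ge1/8]\ge1/8$. Apply Lemma 12 with $\beta=1/3$, $b=1/16$ and $q=1/8$. ∎

**Lemma 14** *There is a symmetric data set in dimension $n=\lceil\kappa/\eta\rceil$ with $V_k\gtrsim\min\{1,\kappa/k\}$ for all $k$.*

**Proof** Put $\nu=1/(n\eta)\in[\frac1{2\kappa},\frac1\kappa]$ and $a=\sqrt\eta/2304$. Let $\psi(w)=\sum_lh_a(w(l))$, and take the $2n$ losses $\pm\frac G2w(j)+\psi(w)$. They are admissible because $a\sqrt n\le\sqrt{2\kappa}/2304\le G/2$.

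We have $U(j)=\frac{\sqrt\eta}2\sum_{t\ge0}(1-\eta)^t\chi_t$, where the $\chi_t$ are independent, equal $\pm1$ with probability $1/(2n)$ each, and are zero otherwise. In particular $\mathbf E|U(j)|\le\sqrt\eta\,\nu/2$.

The first $N=\lfloor1/\eta\rfloor$ weights $(1-\eta)^t$ are at least $1/3$. Since $N\le n$, one of the corresponding $\chi_t$ is nonzero with probability at least $N/(2n)\ge\nu/4$. Given everything except the sign of the first such term, at least one of its two signs makes $|U(j)|\ge\sqrt\eta/6$. Thus

$$\Pr[|U(j)|\ge\sqrt\eta/6]\ge\nu/8.$$

The coordinates are exchangeable, so Lemma 11 gives $\mathbf E(w(j)-U(j))^2\le a\sqrt\eta\,\nu$. This difference exceeds $\sqrt\eta/12$ in absolute value with probability at most $\nu/16$.

Lemma 12 now applies to all $n$ coordinates, with $\beta=1$, $b=\sqrt\eta/24$ and $q=\nu/16$, since $nqb^2=1/9216\ge8\delta\eta$. It gives

$$V_k\gtrsim\min\{1,(\nu k)^{-1/2},\kappa/k\}\ge\min\{1,\kappa/k\}.\qquad∎$$

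## F Making a Linear Predictor Sparse

In Lemma 14 every example penalizes all coordinates at once, which a linear predictor cannot do. The next construction compensates by making the rare coordinates much larger.

**Theorem 15** *There is an absolute integer $d_0$ such that, for every integer $d$ with $d_0\le d\le\sqrt\kappa$, some symmetric linear data set in dimension at most $2d$ satisfies, for all $k$,*

$$V_k\gtrsim(\ln d)^{-9}\min\left\{1,\ \sqrt{d/k},\ \kappa/(dk)\right\}.$$

Throughout this appendix $d$ exceeds a sufficiently large absolute constant. Note that $\sqrt\eta\le1/d$ and $G\ge d$.

### F.1 The Data Set

Put

$$\Lambda=\ln d,\qquad p=\lceil4\Lambda^3\rceil,\qquad\varepsilon=\Lambda^{-4},\qquad\theta=\sqrt{2\ln(d/\Lambda)},\qquad\sigma^2=\frac3{4(2-\eta)}.$$

Then $\Lambda\le\theta^2\le2\Lambda$, $e^{-\theta^2/2}=\Lambda/d$, $\frac12\le\sigma\le1$ and $p\le d$.

Choose $s_1,\dots,s_d\in\{\pm1\}^p$ with $|s_i\cdot s_j|\le p/\Lambda$ for $i\ne j$. Such vectors exist because, by Hoeffding's inequality, a random pair fails with probability at most $2d^{-2}$. Nearly orthogonal sign vectors are a familiar ingredient of lower bounds in convex learning [15].

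Write $w=(u,z)\in\mathbb R^p\times\mathbb R^d$. There are three kinds of examples.

- **Noise:** $3d$ copies of each of the $2p$ losses $\pm G\,u(l)$.
- **Gates:** for each $j\le d$, $p$ copies of
$$h_d\left(\tfrac12\Big(\big|\varepsilon\,s_j\cdot u/\sigma-z(j)\big|-\varepsilon(\theta+1/\theta)\Big)_+\right).$$
- **Penalties:** for each $j\le d$, $p$ copies of $h_{\varepsilon d}(z(j))$.

Noise is drawn with probability $3/4$. Each gate and each penalty is drawn with probability $1/(8d)$.

Gate $j$ has feature vector $\frac12(\varepsilon s_j/\sigma,-e_j)$, where $e_j$ is the $j$-th coordinate vector. Its norm is at most one. The other features are signed coordinate vectors. Every scalar loss is convex, with a derivative that is bounded by $G$ and $(\kappa/4)$-Lipschitz. The data set is therefore linear and symmetric.

In Lemma 11 we take the noise losses as the linear parts, and the gates and penalties as the $\psi^i$. Then $c(w)=\frac12\|w\|^2+\psi(w)$.

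### F.2 Rare Directions of the Random Walk

Let $U\in\mathbb R^p$ solve (10), and put $Y_j=s_j\cdot U/\sigma$. Then

$$Y_j=\frac{\sqrt\eta}\sigma\sum_{t\ge0}(1-\eta)^t\chi_t,$$

where the $\chi_t$ are independent, equal $\pm1$ with probability $3/8$ each, and are zero otherwise. So $Y_j$ has variance one, and its law does not depend on $j$. Define

$$I_j=\mathbf 1\{|Y_j|\ge\theta-1/\theta\},\qquad A_j=\{Y_j\ge\theta+4/\theta\},\qquad Z=\sum_j\mathbf 1_{A_j}.$$

**Lemma 16** *We have $\sum_j\mathbf E[Y_j^2I_j]\lesssim\Lambda^2$, $\ \Pr[A_j]\gtrsim\sqrt\Lambda/d$, and $\mathbf EZ^2\lesssim\Lambda^2$.*

**Proof** Let $\chi$ be symmetric on $\{0,\pm1\}$ with $\Pr[\chi\ne0]=\pi\ge1/3$. Comparing Taylor coefficients, and using $(2r-1)!!\ge3^{r-1}$, gives

$$\mathbf Ee^{x\chi}\le e^{\pi x^2/2}.$$

Thus a weighted sum of independent such variables, with variance $\varsigma^2$, is at least $y\ge0$ with probability at most $e^{-y^2/(2\varsigma^2)}$.

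In particular $\mathbf E[Y_j^2\mathbf 1\{|Y_j|\ge y\}]\le2(y^2+2)e^{-y^2/2}$. Taking $y=\theta-1/\theta$ proves the first claim.

Each summand of $Y_j$ is bounded by $2/d$, so their third absolute moments sum to at most $2/d$. The standard normal tail at $\theta+4/\theta$ is at least a constant times $e^{-\theta^2/2}/\theta\gtrsim\sqrt\Lambda/d$. For large $d$ this dominates the Berry–Esseen error, which proves the second claim.

For $i\ne j$, put $\gamma=s_i\cdot s_j/p$, so that $|\gamma|\le1/\Lambda\le1/9$. The summands of $Y_i+Y_j$ are multiples of symmetric $\{0,\pm1\}$ variables that are nonzero with probability $3(1+\gamma)/8\ge1/3$. The variance of $Y_i+Y_j$ is $2(1+\gamma)$. Therefore

$$\Pr[A_i\cap A_j]\le\Pr[Y_i+Y_j\ge2\theta]\le e^{-\theta^2/(1+\gamma)}\le e^{2-\theta^2}=e^2\Lambda^2/d^2.$$

Together with $\Pr[A_j]\le\Lambda/d$, this proves the third claim. ∎

### F.3 Following the Reference Process

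**Lemma 17** $\mathbf E\|u-U\|^2+\mathbf E\psi(w)\lesssim\varepsilon^2\Lambda^2$.

**Proof** Let $Q$ be the odd function with $Q'(y)=\min\{1,\theta(|y|-\theta)_+\}$. It vanishes on $[-\theta,\theta]$, it is $1$-Lipschitz, and its derivative is $\theta$-Lipschitz. Also $|y-Q(y)|\le\theta+1/\theta$. Apply Lemma 11 to

$$v=\big(U,\ \varepsilon Q(Y_1),\dots,\varepsilon Q(Y_d)\big).$$

Every gate vanishes at $v$. By (9), the penalties give

$$\psi(v)\le\frac{\varepsilon^2}8\sum_j|Y_j|I_j.$$

The first $p$ coordinates of $\xi$ vanish. Writing a prime for the next time step, the others are

$$\xi(j)=\varepsilon\big(Q(Y_j')-Q(Y_j)+\eta Q(Y_j)\big).$$

We always have $|Y_j|\le2/\sqrt\eta$. Hence $|Y_j'-Y_j|\le4\sqrt\eta\le1/\theta$. It follows that $\xi(j)=0$ when $I_j=0$, and that

$$|\xi(j)|\le6\varepsilon\sqrt\eta\,I_j.$$

The conditional mean of $Y_j'-Y_j$ is $-\eta Y_j$. Taylor's theorem therefore gives

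$$|\bar\xi(j)|\le\varepsilon\eta\,(2|Y_j|+8\theta)\,I_j.$$

When $I_j=1$ we have $|Y_j|\ge\theta/2\ge1$. So each term on the right side of Lemma 11 is at most a constant times $\varepsilon^2\sum_j\mathbf E[Y_j^2I_j]$. Now use Lemma 16. ∎

### F.4 Proof of Theorem 15

We show that $z(j)$ is usually large when $A_j$ occurs. There are two ways in which this can fail.

First, $u$ may be far from $U$. Let $B=\{\|u-U\|>\sigma/(\theta\sqrt p)\}$. Lemma 17 gives $\Pr[B]\lesssim\varepsilon^2\Lambda^2\theta^2p\lesssim\Lambda^{-2}$. By Cauchy–Schwarz and Lemma 16,

$$\sum_j\Pr[A_j\cap B]=\mathbf E[Z\mathbf 1_B]\le\sqrt{\mathbf EZ^2\,\Pr[B]}\lesssim1. \tag{11}$$

Second, gate $j$ may be violated. Let

$$B_j=\big\{|\varepsilon\,s_j\cdot u/\sigma-z(j)|>\varepsilon(\theta+2/\theta)\big\}.$$

On $B_j$ the argument of $h_d$ in gate $j$ exceeds $\varepsilon/(2\theta)\ge4/d$. Since $\kappa\ge d^2$, inequality (9) shows that this gate has loss at least $d\varepsilon/(4\theta)$. Hence $\psi(w)\ge\frac\varepsilon{32\theta}\sum_j\mathbf 1_{B_j}$, and Lemma 17 gives

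$$\sum_j\Pr[B_j]\lesssim\theta\varepsilon\Lambda^2\lesssim1. \tag{12}$$

By (11) and (12), there is a set $\mathcal S$ of at least $d/2$ indices for which $\Pr[A_j\cap(B\cup B_j)]\lesssim1/d$. On the other hand, $\Pr[A_j]\gtrsim\sqrt\Lambda/d$. For large $d$ we conclude that

$$\Pr[A_j\setminus(B\cup B_j)]\ge1/d\qquad\text{for all }j\in\mathcal S.$$

On this event $s_j\cdot u/\sigma\ge\theta+3/\theta$, and therefore $z(j)\ge\varepsilon/\theta$.

Apply Lemma 12 to these coordinates, with

$$\beta=\frac1{8d},\qquad a=\varepsilon d,\qquad b=\frac\varepsilon{2\theta},\qquad q=\frac1d.$$

Its last hypothesis holds for large $d$, because $|\mathcal S|qb^2\gtrsim\Lambda^{-9}$ while $\eta\le d^{-2}$. We obtain

$$V_k\gtrsim\min\left\{\varepsilon b,\ \varepsilon b\sqrt{d/k},\ \frac{\kappa b^2}{dk}\right\}.$$

Since $\varepsilon b\ge b^2\gtrsim\Lambda^{-9}$, the theorem follows. ∎

## G Assembling the Results

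We return to the original units, which multiplies the lower bounds above by $\eta G^2$. A data set may be padded with unused coordinates, since these stay at zero.

**Proof of Theorem 3** By the definition of $d_*$,

$$\min\{\rho(\kappa,k),\sqrt{n/k}\}=\min\{\sqrt{d_*/k},\ \kappa/k\}.$$

If $d_*\le2d_0$, Lemma 13 suffices.

Otherwise take $d=\lfloor d_*/2\rfloor$. Then $2d\le n$, $d\le k$ and $d^3\le\kappa^2/k$. The last two inequalities imply $d\le\sqrt\kappa$, so Theorem 15 applies. They also imply that the minimum in that theorem equals $\sqrt{d/k}$, which is at least a constant times $\sqrt{d_*/k}$. ∎

**Proof of Theorem 4** Combine Lemmas 7 and 14. ∎

**Proof of Corollary 5** Write $r=\eta\lambda$.

For the upper bound take $r=\ln(kT/\delta)/T$, which is admissible by assumption. Then $(1-r)^T\le\delta/(kT)\le\delta r$, so Theorem 1 bounds $V_k$ as required. On an unbiased data set, Fact 6 gives $c(\mu)-c(w^*)\le2\delta G^2/(\lambda kT)$. This suffices because $\rho(\kappa,k)\ge1/k$.

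For the lower bound fix any $\eta\le\eta^*$, and recall that $(1-r)^{2T}\ge1-2rT$. If (4) holds, then $r\ge1/(4T)$. Symmetric data sets are unbiased, so Theorem 3 with $n=k$ gives the claim.

If (4) fails, use the single loss $f(w)=-Gw$ on $\mathbb R$. This data set is linear and unbiased, and its error is

$$\frac{G^2}{2\lambda}(1-r)^{2T}\ge\frac{G^2}{2\lambda}\max\{\delta r,\ 1-2rT\}\ge\frac{\delta G^2}{8\lambda T}.$$

Since $\rho(\kappa,k)\le1$, the proof is complete. ∎
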